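# Lower error estimates for multivariate nonequispaced fast Fourier transforms with arbitrary windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-variate nonequispaced fast Fourier transform (NFFT) reaches the accuracy $\varepsilon$ by coupling each node to $\mathcal O(\log^d(1/\varepsilon))$ points of an oversampled grid. We prove that, for fixed dimension and oversampling factor, no NFFT with one window function and one FFT has a smaller order. The window may be complex-valued, its support may be any set of finite measure, and the correction factors applied before the FFT may be arbitrary. The result holds if the accuracy is required for all grid sizes. It also holds for each single grid size that is at least $\log(1/\varepsilon)$ and has bounded prime factors. The proof rests on a structure theorem for sparse sets of lattice points and on a Bézout identity in the Wiener algebra. These tools also give an uncertainty inequality for aliasing, and a Turán inequality for $n$-term trigonometric polynomials on open sets whose exponent $n^{1/j}$ depends on the affine subspaces that meet the set. Finally, for fixed oversampling factor, every window with error constant at most $1/2$ has a support of measure exponential in $d$.

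*Key words*: nonequispaced fast Fourier transform, window function, lower error estimate, Wiener algebra, Bézout identity, uncertainty principle, Turán inequality.

AMS *Subject Classifications*: 65T50, 42B05, 42B10, 41A63.

## 1 Introduction

The NFFT evaluates a $d$-variate trigonometric polynomial of order $N$ at arbitrary nodes, see [5, 9, 22] and [19, Chapter 7]. It multiplies the Fourier coefficients by *correction factors*, applies an FFT of size $N_1^d$ with $N_1=\sigma N$, and combines a few of the resulting grid values with weights taken from a *window function* $\varphi$. With a tensor product window of width $2m$, the last step uses $(2m)^d$ grid values per node, where $m$ is proportional to $\log(1/\varepsilon)$. For $d\ge2$ this step often dominates the cost.

Potts and Tasche [20] measure the quality of a univariate window by its $C(\mathbb T)$-error constant $e_\sigma(\varphi)$. They bound this constant from above for several even, positive, unimodal windows, and they point out how hard it is to minimize. Further upper bounds are given in [3, 21], and Barnett [3] raises the question of the best exponential rate. Windows and correction factors have been optimized numerically, see [1, 10]. For consecutive samples of univariate bandlimited functions, sharp rates can be found in [7] and the references there.

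In several variables the order of the cost is itself in question. The grid points used for a node need not fill a box. They may lie on lines or curves, or be scattered, and they may change irregularly with the node. We therefore admit the following freedom:

- The window $\varphi:\mathbb R^d\to\mathbb C$ is any measurable function for which $s(\varphi):=\operatorname{meas}\{x:\varphi(x)\ne0\}$ is finite. Lengths are measured in grid spacings, so $s(\varphi)$ is the mean number of grid values used per node.
- The correction factors are arbitrary complex numbers.
- No bound is imposed on the diameter of the support, on the size of $\varphi$, or on the ratios of the correction factors.

Our main result is Theorem 3. It shows that only an exponentially small set of nodes can be treated both accurately and cheaply. As a consequence (Theorem 4), for fixed $d$ and rational $\sigma>1$,
$$
\inf\{s(\varphi):\ e_\sigma(\varphi)\le\varepsilon\}\asymp\log^d\frac1\varepsilon\qquad(\varepsilon\to0).\tag{1.1}
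$$
For a single grid size $N_1$ with bounded prime factors, the lower bound has the order $\min\{N_1,\log(1/\varepsilon)\}^d$, even if the error is only small on average over the nodes. We know of no published lower bound of this order for arbitrary supports.

The free correction factors turn the question into one on sparse *rational* approximation, and it cannot be settled node by node. Any one node can be served by a single grid value. For $d=2$, any two nodes can be served by $\mathcal O(\log(1/\varepsilon))$ values each (Example 1). We show that $d+1$ nodes in general position obstruct each other.

The closest analytic results are those of Nazarov [17], Fontes-Merz [11] and Jaming [13]. Their Turán inequalities bound an $n$-term trigonometric polynomial by its maximum on a subset, with a factor that can be as large as $\mathrm e^{Cn}$. Such a factor leads only to the order $\log(1/\varepsilon)$ in (1.1). Jaming's uncertainty principle has the exponent $s(\varphi)^{1/d}$, but it requires $\hat\varphi$ to be small everywhere outside a set of finite measure. An NFFT window need only be small on the aliasing bands. Theorem 5 gives the exponent $s(\varphi)^{1/d}$ from these bands alone. Theorem 7 replaces $\mathrm e^{Cn}$ by $\exp(Cn^{1/j})$ for open periodic sets that meet every affine subspace of dimension $d-j+1$. Related geometric conditions occur in [2, 12]. The role of collinear points in polynomial interpolation is familiar from Cayley–Bacharach theorems [16] and from multivariate Vandermonde matrices [8].

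Section 2 introduces the error functions. In Section 3 we study polynomial interpolation at lattice points. Section 4 contains the structure theorem and the Bézout identity. The lower error estimates follow in Section 5 and the Turán inequality in Section 6.

## 2 Arbitrary window functions for the multivariate NFFT

We write $\mathbf e(t):=\mathrm e^{2\pi\mathrm it}$, $\mathbb T:=\mathbb R/\mathbb Z$ and $\hat\varphi(v):=\int\varphi(x)\,\mathbf e(-v\cdot x)\,\mathrm dx$. For a vector, $|x|$ is the maximum norm and $|x|_1$ is the sum norm. For a matrix, $\|P\|$ is the sum of the moduli of all entries. This norm is submultiplicative. The *Wiener norm* $\|f\|_A$ of a trigonometric polynomial is the sum of the moduli of its coefficients. Unless stated otherwise, constants are positive and depend only on $d$.

Let $\sigma>1$, $N\in2\mathbb N$, $N_1=\sigma N\in2\mathbb N$ and $I_N:=\{-N/2,\dots,N/2-1\}$. Let $\varphi$ be a window as in Section 1 and let $h_n\in\mathbb C$, $n\in I_N^d$, be correction factors. The NFFT approximates $f(x)=\sum_{n\in I_N^d}c_n\mathbf e(n\cdot x)$ by
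$$
\tilde f(x):=\sum_{\ell\in\mathbb Z^d}g_\ell\,\varphi(N_1x-\ell),\qquad g_\ell:=\sum_{n\in I_N^d}h_nc_n\,\mathbf e(n\cdot\ell/N_1).
$$
The $g_\ell$ are $N_1$-periodic and come from one FFT. We introduce three $\mathbb Z^d$-periodic functions of $y$:
$$
s_\varphi(y):=\#\{\ell\in\mathbb Z^d:\varphi(y+\ell)\ne0\},\qquad Z(y,v):=\sum_{\ell\in\mathbb Z^d}\varphi(y+\ell)\,\mathbf e\big(-v\cdot(y+\ell)\big),
$$
$$
E(y):=\max_{n\in I_N^d}\big|h_nZ(y,n/N_1)-1\big|.
$$

**Lemma 1.** *We have $\int_{\mathbb T^d}s_\varphi(y)\,\mathrm dy=s(\varphi)$, so that $Z$ and $E$ are defined for almost all $y$. At such a point $y=N_1x$,*
$$
\max_{\|f\|_A\le1}|\tilde f(x)-f(x)|=E(y).
$$
*If $\varphi\in L^1(\mathbb R^d)$, then $Z(\cdot,v)$ has the Fourier coefficients $\hat\varphi(v+r)$, $r\in\mathbb Z^d$.*

*Proof.* The first and the last assertion follow by unfolding the integral over $\mathbb T^d$. The second follows from $\tilde f(x)=\sum_nc_n\mathbf e(n\cdot x)\,h_nZ(y,n/N_1)$. ∎

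Suppose that $\varphi\in L^1(\mathbb R^d)$ and that $\hat\varphi$ has no zero in $[-\frac1{2\sigma},\frac1{2\sigma}]^d$. The usual correction factors are $h_n=1/\hat\varphi(n/N_1)$. With these factors and rational $\sigma$, we put
$$
e_\sigma(\varphi):=\sup_N\|E\|_{L^\infty(\mathbb T^d)},
$$
where $N$ and $\sigma N$ are even. For $d=1$ this is the error constant of [20].

For the centered cardinal B-spline $M_{2m}$, $m\ge2$, one has $e_\sigma(M_{2m})\le\frac{4m}{2m-1}(2\sigma-1)^{-2m}$, see [22] and [20, Section 5.1]. Hence $\varphi_{\mathrm B}(x):=\prod_iM_{2m}(x_i)$ satisfies
$$
s(\varphi_{\mathrm B})=(2m)^d,\qquad e_\sigma(\varphi_{\mathrm B})\le\big(1+3(2\sigma-1)^{-2m}\big)^d-1.\tag{2.1}
$$

**Example 1.** Let $d=2$ and let $y,y'\in[0,1)^2$ be distinct. Put $h_n:=\mathbf e\big((n_1y_1'+n_2y_2)/N_1\big)$. The function $\zeta^{y_1'-y_1}$ is holomorphic near the arc $\{\mathbf e(-v):|v|\le\frac1{2\sigma}\}$. By the Bernstein–Walsh theorem, it is approximated there within $\varepsilon$ by a polynomial of degree $\mathcal O(\log(1/\varepsilon))$. Take the coefficients of this polynomial as the values $\varphi(y_1+\ell,y_2)$, and set $\varphi=0$ on the rest of $y+\mathbb Z^2$. Then $E(y)\le\varepsilon$. The same construction on the vertical line through $y'$ gives $E(y')\le\varepsilon$. Both nodes use only $\mathcal O(\log(1/\varepsilon))$ grid values.

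## 3 Auxiliary results on lattice points

The degree of an algebraic polynomial always means its total degree. A finite set $S\subset\mathbb R^d$ is *$k$-independent* if every function on $S$ is the restriction of a polynomial of degree at most $k$. The first lemma uses the standard argument with a localized kernel and diagonal dominance, as in [15].

**Lemma 2.** *There is a constant $C_1$ with the following property. If $R,V>0$ and distinct points of $S\subset[-R,R]^d$ have distance at least $V$, then $S$ is $(C_1R/V)$-independent.*

*Proof.* For odd $m\in\mathbb N$, the function $q(x):=\sin(m\arcsin x)/(mx)$ is a polynomial of degree $m-1$. It satisfies $q(0)=1$ and $|q(x)|\le\min\{1,1/(m|x|)\}$ on $[-1,1]$. Put $g(z):=\prod_iq\big(z_i/(2R)\big)^{d+1}$. For $t\in S$, the separation gives
$$
\sum_{t'\in S\setminus\{t\}}|g(t'-t)|\le\Big(\frac{2R}m\Big)^{d+1}\sum_{t'\in S\setminus\{t\}}|t'-t|^{-d-1}\le\frac12\Big(\frac{CR}{mV}\Big)^{d+1}.
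$$
Let $m$ be the smallest odd integer with $m\ge CR/V$. Then $m-1\le2CR/V$. The matrix $(g(t'-t))_{t,t'\in S}$ is strictly diagonally dominant, hence invertible. ∎

For $d\ge2$ and $w\in\mathbb Z^d\setminus\{0\}$, fix an index $i$ with $w_i\ne0$. Let $P_w$ be the integer $(d-1)\times d$ matrix of the map $z\mapsto(w_iz_l-w_lz_i)_{l\ne i}$. Its kernel is $\mathbb Rw$, and $\|P_w\|\le2d\,|w|$.

For a polynomial $f$, put $S_f:=\{t\in S:f(t)\ne0\}$. The next lemma says that a polynomial of small degree can cut any lattice set down to a single point or to a large subset of an affine subspace. The proof uses translation invariance of a space of vanishing polynomials, a device known from zero estimates on algebraic groups [18].

**Lemma 3.** *There is a constant $a_1\ge1$ with the following property. Let $R>0$, $K\ge2$ and $\emptyset\ne S\subset\mathbb Z^d\cap[-R,R]^d$. Then there are a polynomial $f$ of degree at most $R/K$ and an affine subspace $F$ such that $\emptyset\ne S_f\subset F$ and:*

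1. *Every polynomial of degree at most $R/K^{a_1}$ that vanishes on $S_f$ vanishes on $F$.*
2. *Either $F$ is a point, or $F$ is parallel to some $w\in\mathbb Z^d$ with $0<|w|\le K^{a_1}$.*

*Proof.* We use induction on $d$. Put
$$
V:=\lceil2C_1K\rceil,\qquad k:=\frac R{2K(2V+1)^d}.
$$
Start with $f_1=1$ and run through all $w\in\mathbb Z^d$ with $0<|w|\le V$. Suppose that some polynomial $g$ of degree at most $k$ vanishes on $S_{f_1}$, while $g(\cdot+w)$ does not. Then replace $f_1$ by $f_1\,g(\cdot+w)$. The new set $S_{f_1}$ is a nonempty subset of the old one. It contains no pair $t,\,t+w$, since this would force $g(t+w)=0$. If no such $g$ exists, we stop. At every stage, $\deg f_1\le R/(2K)$.

If we never stop, the final set $S_{f_1}$ is $V$-separated. By Lemma 2, a polynomial $f_2$ of degree at most $R/(2K)$ is nonzero at exactly one of its points. We take $f=f_1f_2$ and let $F$ be this point.

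Now suppose that we stop at $w$. The space of polynomials of degree at most $k$ vanishing on $S_{f_1}$ is then invariant under translation by $w$. Its elements vanish on $S_{f_1}+\mathbb Nw$, and therefore
$$
\deg g\le k,\quad g=0\text{ on }S_{f_1}\quad\Longrightarrow\quad g=0\text{ on }S_{f_1}+\mathbb Rw.\tag{3.1}
$$
For $d=1$ we take $f=f_1$ and $F=\mathbb R$. Since $K\ge2$, a large constant $a_1$ gives $R/K^{a_1}\le k$ and $V\le K^{a_1}$.

For $d\ge2$, apply the induction hypothesis, with exponent $a_1'$, to $P_wS_{f_1}$ with
$$
R':=2VR,\qquad K':=2R'/k\le CK^{d+2}.
$$
It gives a polynomial $f'$ of degree at most $k/2$ and an affine subspace $F'\subset\mathbb R^{d-1}$. Put $f:=f_1\cdot(f'\circ P_w)$ and $F:=P_w^{-1}F'$. Then $\deg f\le R/K$ and $P_wS_f=(P_wS_{f_1})_{f'}$, so $\emptyset\ne S_f\subset F$. Choose $a_1$ so large that $V\le K^{a_1}$ and $R/K^{a_1}\le R'/(K')^{a_1'}$. The last quantity is at most $k/2$.

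Let $g$ have degree at most $R/K^{a_1}$ and vanish on $S_f$. Then (3.1) applies to $g\cdot(f'\circ P_w)$. On each line $t+\mathbb Rw$ with $t\in S_f$, the factor $f'\circ P_w$ is a nonzero constant. Hence $g$ vanishes on $S_f+\mathbb Rw$. Let $J$ be a right inverse of $P_w$. For each real $\lambda$, the polynomial $z'\mapsto g(Jz'+\lambda w)$ vanishes on $P_wS_f$ and thus on $F'$. So $g$ vanishes on $F$. ∎

It follows that only long rows of collinear points obstruct interpolation at lattice points.

**Lemma 4.** *There is a constant $a_2$ with the following property. Let $R\ge1$, $K\ge2$ and $T\subset\mathbb Z^d\cap[-R,R]^d$. Assume that each line with a direction $w\in\mathbb Z^d$, $0<|w|\le K^{a_2}$, contains fewer than $R/K^{a_2}$ points of $T$. Then $T$ is $(R/K)$-independent.*

*Proof.* Otherwise some nonzero $\mu:T\to\mathbb R$ satisfies $\sum_t\mu(t)f(t)=0$ for all $f$ of degree at most $R/K$. Apply Lemma 3 to the support $S$ of $\mu$. The set $S_f$ cannot be a single point, so $n:=\dim F\ge1$. By property 1,
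$$
\#S_f\ge\binom{\lfloor R/K^{a_1}\rfloor+n}{n}\ge\frac1{n!}\Big(\frac R{K^{a_1}}\Big)^n.
$$
Let $w$ be as in property 2. Project $F$ injectively onto $n$ of the coordinates, and let $w'\ne0$ be the image of $w$. A line of direction $w'$ that meets $B:=\mathbb Z^n\cap[-R,R]^n$ contains a point $t\in B$ with $t+w'\notin B$. There are at most $nK^{a_1}(3R)^{n-1}$ such points. Hence one line of direction $w$ contains at least $R/\big(n!\,n\,3^{n-1}K^{(n+1)a_1}\big)$ points of $S_f$. For large $a_2$ this contradicts the assumption. ∎

## 4 A Bézout identity in the Wiener algebra

Let $Q\ge2$ be an integer and $\mathbb Z_Q:=\mathbb Z/Q\mathbb Z$. For $k\in\mathbb Z^d$ and $z\in\mathbb R^d$, put $\mathbf e_k(z):=\mathbf e(k\cdot z/Q)$. A *$Q$-polynomial* is a finite sum $\sum_kc_k\mathbf e_k$. Its *spectrum* is $\{k:c_k\ne0\}$, and its *degree* is the largest $|k|$ in the spectrum. Working modulo $Q$ removes the dependence on the diameter of a support, as periodization does in [4, 17].

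A nonempty set $U\subset\mathbb Z_Q^d$ is *$b$-separable* if there are $Q$-polynomials $L_u$, $u\in U$, of degree at most $b$ with
$$
L_u(u')=\delta_{u,u'}\quad(u,u'\in U),\qquad1+2\sum_{u\in U}\|L_u\|_A\le\mathrm e^b.
$$
This property is invariant under translations of $U$. It implies that each $\mathbf e_k$ with $|k|\le b$ has a splitting
$$
\mathbf e_k=\sum_{u\in U}\psi_u,\qquad\deg\psi_u\le b,\qquad\psi_u=0\text{ on }U\setminus\{u\},\qquad\sum_{u\in U}\|\psi_u\|_A\le\mathrm e^b.\tag{4.1}
$$
Indeed, take $\psi_u=\mathbf e_k(u)L_u$ for all $u$ but one, and let the last term be the remainder.

### 4.1 Covers of sparse sets

Independence alone gives no bound for the interpolating polynomials. We obtain one from the integrality of a determinant, the principle behind the method of Bombieri and Pila [6].

**Lemma 5.** *There is a constant $C_2\ge1$ with the following property. Let $2\le K\le Q$, and let $\emptyset\ne T\subset\mathbb Z^d\cap[0,Q/12]^d$ be $(Q/K)$-independent. Then $T$ has a $(C_2Q/\sqrt K)$-separable subset $U$ with $\#U\ge\frac12\#T$.*

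*Proof.* For $\kappa\in\mathbb N_0^d$ write $\binom z\kappa:=\prod_i\binom{z_i}{\kappa_i}$. If $z\in\mathbb C^d$ and $|z|\le Q$, then $|\binom{z_i}{\kappa_i}|\le\binom{Q+\kappa_i-1}{\kappa_i}$. The binomial series gives
$$
\sum_{|\kappa|_1\le Q/K}\Big|\binom z\kappa\Big|\le K^{Q/K}\Big(1-\frac1K\Big)^{-dQ}\le K^{Q/K}\mathrm e^{2dQ/K}=:H.\tag{4.2}
$$
Both $\log H$ and $\log Q$ are at most $(2d+1)Q/\sqrt K$.

The integer vectors $\xi_t:=\big(\binom t\kappa\big)_{|\kappa|_1\le Q/K}$, $t\in T$, are linearly independent and have Euclidean length at most $H$. Their Gram determinant is a positive integer, so the parallelepiped they span has volume at least $1$. As long as one of the vectors has distance less than $1/H$ from the span of the remaining ones, delete it. Each deletion multiplies the volume by more than $H$. The final index set $U$ therefore satisfies $H^{\#T-\#U}\le H^{\#U}$, that is, $\#U\ge\frac12\#T$.

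The vectors dual to $\xi_u$, $u\in U$, have length at most $H$. By (4.2), they define polynomials $p_u$ with $p_u(u')=\delta_{u,u'}$ on $U$ and $|p_u(z)|\le H^2$ for complex $|z|\le Q$.

Since $|\arcsin\zeta|\le\pi/2$ in the unit disk, the function
$$
p_u\Big(\frac Q{2\pi}\arcsin\zeta_1,\dots,\frac Q{2\pi}\arcsin\zeta_d\Big)
$$
is holomorphic in the unit polydisk, with Taylor coefficients bounded by $H^2$. Truncate its Taylor series at total degree $D$ and substitute $\zeta_i=\sin(2\pi z_i/Q)$. This gives a $Q$-polynomial $g_u$ of degree at most $D$ with $\|g_u\|_A\le(D+1)^dH^2$. For $z\in[0,Q/12]^d$ we have $0\le\zeta_i\le\frac12$, and hence
$$
|g_u(z)-p_u(z)|\le H^2\sum_{|\kappa|_1>D}2^{-|\kappa|_1}\le4^dH^22^{-D/2}.
$$
For some $D\le CQ/\sqrt K$, this is at most $\frac12Q^{-d}$. As $\#U\le Q^d$, the matrix $(g_u(u'))_{u,u'\in U}$ has an inverse of row sum norm at most $2$. Applying this inverse to $(g_u)_{u\in U}$, we obtain $L_u$ with $L_u(u')=\delta_{u,u'}$ and $\|L_u\|_A\le2(D+1)^dH^2$. The claim follows for large $C_2$. ∎

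Fix $\tau\in(0,\frac12]$. A *cover of rank $\rho$* of $T\subset\mathbb Z_Q^d$ is a finite family of triples $(P_\nu,U_\nu,b_\nu)$ with the following properties:

- $P_\nu$ is an integer matrix with $d$ columns and $d_\nu\ge\rho$ rows, and its rows are linearly independent over $\mathbb R$.
- $U_\nu\subset\mathbb Z_Q^{d_\nu}$ is $b_\nu$-separable, and $b_\nu\ge Q^{1-\tau}$.
- For each $t\in T$ there is an index $\nu$ with $P_\nu t\in U_\nu$.

The *cost* of the cover is $\sum_\nu\|P_\nu\|\,b_\nu$.

**Theorem 1.** *Let $1\le j\le d$ and $\tau\in(0,\frac12]$. There are $\alpha,C>0$, depending only on $d$ and $\tau$, such that for every $Q\ge2$, every set $T\subset\mathbb Z_Q^d$ has a cover of rank $d-j+1$ with cost at most*
$$
C\,\big(\#T/Q^j\big)^\alpha\,Q.
$$

*Proof.* We use induction on $j$. Let $T\ne\emptyset$ and $\delta:=\#T/Q^j$. It suffices to cover at least $\frac12\,12^{-d}\,\#T$ points of $T$ at a cost of at most $C\delta^\alpha Q$. We can then repeat this step with the remaining points, and the costs are bounded by a geometric series.

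For $j\ge2$, let $\alpha'$ be the exponent that belongs to $d-1$ and $j-1$. Choose $\theta>0$ with
$$
\theta\le\frac{2\tau}d,\qquad a_2\theta\le\frac12,\qquad\Big((d+1)a_2+\frac12\Big)\theta\le\frac{\alpha'}2,
$$
where the last condition is omitted for $j=1$. Put $\alpha:=\theta/2$ and $K:=\delta^{-\theta}$.

The kernels $L_u=Q^{-d}\sum_{k\in\{0,\dots,Q-1\}^d}\mathbf e_k(\cdot-u)$ show that $T$ itself is $(d+1)Q$-separable. With the identity matrix, this settles the case $K<2$. So let $K\ge2$. Since $\delta\ge Q^{-d}$, we have $K\le Q^{2\tau}\le Q$.

Represent $T$ in $\{0,\dots,Q-1\}^d$. Some integer translate of $[0,Q/12]^d$ contains a subset $T'\subset T$ with $\#T'\ge12^{-d}\#T$. As long as a line with an integer direction $w$, $0<|w|\le K^{a_2}$, contains at least $Q/K^{a_2}$ of the remaining points of $T'$, move these points into a set $T_w$.

By Lemma 4 with $R=Q$, the final remainder $T_0$ is $(Q/K)$-independent. If $T_0\ne\emptyset$, Lemma 5 covers at least half of it by one triple, with the identity matrix and $b=C_2Q/\sqrt K\ge Q^{1-\tau}$. The cost is $dC_2\delta^\alpha Q$.

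The number of removed lines is at most
$$
\#T\,K^{a_2}/Q\le\delta^{1/2}Q^{j-1}.
$$
For $j=1$ this is less than $1$, and we are done. For $j\ge2$, each set $P_wT_w\subset\mathbb Z_Q^{d-1}$ has at most $\delta^{1/2}Q^{j-1}$ elements. By induction it has a cover of rank $(d-1)-(j-1)+1=d-j+1$ with cost at most $C'\delta^{\alpha'/2}Q$. Multiplying its matrices by $P_w$ from the right, we obtain a cover of $T_w$ of the same rank. The total cost for all $w$ is at most
$$
(3K^{a_2})^d\cdot2dK^{a_2}\cdot C'\delta^{\alpha'/2}Q\le C\delta^\alpha Q.
$$
Altogether, at least half of $T'$ is covered. ∎

### 4.2 The identity

We call $(y_0,\dots,y_d)\in(\mathbb R^d)^{d+1}$ *nonresonant* if
$$
\operatorname{dist}\Big(\sum_{i=0}^dm_i\cdot y_i,\ \mathbb Z\Big)\ge\mathrm e^{-\sqrt Q}
$$
for all $m_0,\dots,m_d\in\mathbb Z^d$ with $0<\max_i|m_i|\le Q$. For large $Q$, the resonant tuples form a subset of $(\mathbb T^d)^{d+1}$ of measure at most
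$$
2(2Q+1)^{d(d+1)}\mathrm e^{-\sqrt Q}\le\mathrm e^{-\sqrt Q/2}\le4^{-d-1}.\tag{4.3}
$$
The constant $C_0$ below is taken so large that (4.3) holds for $Q\ge C_0$.

In the next theorem, every exponential with frequency in $\Gamma$ is decomposed without leaving $\Gamma$. This will allow correction factors of arbitrary size.

**Theorem 2.** *There are constants $a,C_0\ge2$ with the following property. Let $0<\eta\le1$ and $s\ge1$, and let $Q\ge C_0\eta^{-a}s^{1/d}$ be an integer. Let $(y_0,\dots,y_d)$ be nonresonant, and let $T_0,\dots,T_d\subset\mathbb Z^d$ have at most $s$ elements each.*

*Then there is a set $\Gamma\subset\mathbb Z^d\cap[-\eta Q,\eta Q]^d$ with $0\in\Gamma$ such that each $\mathbf e_k$, $k\in\Gamma$, can be written as*
$$
\mathbf e_k=F_0+\dots+F_d,\qquad F_i=0\text{ on }y_i+T_i,\qquad\sum_{i=0}^d\|F_i\|_A<\mathrm e^Q,
$$
*where the $F_i$ are $Q$-polynomials with spectrum in $\Gamma$.*

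*Proof.* We may assume that all $T_i$ are nonempty. Let $\tau:=1/(4d+4)$ and $V:=Q^\tau$. If $a$ and $C_0$ are large, Theorem 1 with $j=d$ gives covers $(P_{i\nu},U_{i\nu},b_{i\nu})_\nu$ of the sets $T_i\bmod Q$, each with cost at most $\eta Q/(2d+2)$. From $b_{i\nu}\ge Q/V$ we get $\sum_\nu\|P_{i\nu}\|\le V$. So each cover has at most $V$ members, and the first row $r_{i\nu}$ of $P_{i\nu}$ satisfies $0<|r_{i\nu}|\le V$.

*Step 1. The set $\Gamma$.* There are at most $V^{d+1}=Q^{1/4}$ tuples $\boldsymbol\nu=(\nu_0,\dots,\nu_d)$ that select one member from each cover. For each of them, Cramer's rule gives integers $n_0,\dots,n_d$, not all zero, with
$$
\sum_in_i\,r_{i\nu_i}=0,\qquad|n_i|\le d!\,V^d.
$$
Starting at $0$, take $|n_i|$ steps $\operatorname{sgn}(n_i)\,r_{i\nu_i}$ for $i=0,\dots,d$. This is a closed path with at most $(d+1)!\,V^d$ steps. Let $Y_{\boldsymbol\nu}$ be its set of vertices. Further, let $B_{i\nu}$ be the set of all $P_{i\nu}^{\mathsf T}\kappa$ with integer vectors $|\kappa|\le b_{i\nu}$. We define the Minkowski sum
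$$
\Gamma:=\sum_{i,\nu}B_{i\nu}+\sum_{\boldsymbol\nu}Y_{\boldsymbol\nu}.
$$
It contains $0$. Its elements satisfy $|k|\le\eta Q/2+(d+1)!\sqrt Q\le\eta Q$ if $C_0$ is large.

*Step 2. Frequencies in $B_{i\nu}$.* Substitute $P_{i\nu}(z-y_i)$ into (4.1) and multiply by a constant of modulus one. This writes each exponential with frequency in $B_{i\nu}$ as $\sum_{u\in U_{i\nu}}\chi_{i\nu u}$. The terms have spectrum in $B_{i\nu}$, and their norms add up to at most $\mathrm e^{b_{i\nu}}$. For $t\in\mathbb Z^d$,
$$
\chi_{i\nu u}(y_i+t)=0\quad\text{if }P_{i\nu}t\bmod Q\in U_{i\nu}\setminus\{u\}.\tag{4.4}
$$

*Step 3. Frequencies in $Y_{\boldsymbol\nu}$.* Fix a choice $\boldsymbol u=(u_{i\nu})$ of one element from each $U_{i\nu}$. Let $l_{i\nu}\in\mathbb Z$ represent the first coordinate of $u_{i\nu}$, and put
$$
\beta_{i\nu}(z):=\mathbf e\big((r_{i\nu}\cdot(z-y_i)-l_{i\nu})/Q\big).
$$
Then
$$
\beta_{i\nu}(y_i+t)=1\quad\text{if }P_{i\nu}t\bmod Q=u_{i\nu}.\tag{4.5}
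$$
Let $k\in Y_{\boldsymbol\nu}$. Go once around the closed path, starting at $k$ with $g_0:=\mathbf e_k$. If the $p$-th step is $\pm r_{i\nu_i}$, put $g_p:=g_{p-1}\beta_{i\nu_i}^{\pm1}$. The difference $g_p-g_{p-1}$ has spectrum in $Y_{\boldsymbol\nu}$ and norm $2$, and it vanishes wherever $\beta_{i\nu_i}=1$. These differences add up to $(\gamma-1)\mathbf e_k$, where
$$
\gamma=\mathbf e\Big(-\frac1Q\sum_in_i\big(r_{i\nu_i}\cdot y_i+l_{i\nu_i}\big)\Big).
$$
The vectors $m_i=n_ir_{i\nu_i}$ are not all zero, and $|m_i|\le d!\,Q^{1/4}\le Q$. Nonresonance gives $|\gamma-1|\ge4\mathrm e^{-\sqrt Q}/Q$. Dividing by $\gamma-1$, we obtain for large $C_0$
$$
\mathbf e_k=\sum_{i=0}^dG^{\boldsymbol u}_{\boldsymbol\nu,i},\qquad\sum_{i=0}^d\|G^{\boldsymbol u}_{\boldsymbol\nu,i}\|_A\le\mathrm e^{2\sqrt Q}.
$$
Here $G^{\boldsymbol u}_{\boldsymbol\nu,i}$ has spectrum in $Y_{\boldsymbol\nu}$ and vanishes wherever $\beta_{i\nu_i}=1$.

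*Step 4. Multiplication.* Let $k\in\Gamma$. Then $\mathbf e_k$ is a product of one exponential from each $B_{i\nu}$ and one from each $Y_{\boldsymbol\nu}$. Split the former by Step 2. Then, for each $\boldsymbol u$, split the latter by Step 3. This gives
$$
\mathbf e_k=\sum_{\boldsymbol u}\sum_\iota\ \prod_{i,\nu}\chi_{i\nu u_{i\nu}}\prod_{\boldsymbol\nu}G^{\boldsymbol u}_{\boldsymbol\nu,\iota(\boldsymbol\nu)},
$$
where $\iota$ runs through all maps from the tuples to $\{0,\dots,d\}$. Each term has spectrum in $\Gamma$. The norms of the terms add up to at most $\exp(Q/2+2Q^{3/4})<\mathrm e^Q$.

For every $\iota$ there is an index $i$ with the following property: for each member $\nu$ of the $i$-th cover, some tuple $\boldsymbol\nu$ has $\nu_i=\nu$ and $\iota(\boldsymbol\nu)=i$. Otherwise we could select an exceptional $\nu_i$ for each $i$, and $\iota$ could take no value at the resulting tuple.

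Let $i$ be such an index and let $t\in T_i$. Then $P_{i\nu}t\bmod Q\in U_{i\nu}$ for some $\nu$. By (4.4) or (4.5), one factor of the term vanishes at $y_i+t$. We assign the term to $F_i$, and the theorem follows. ∎

## 5 Lower error estimates

### 5.1 The number of grid values per node

Throughout this section, $a$ and $C_0$ are the constants of Theorem 2.

**Theorem 3.** *Let $\sigma>1$, $N\in2\mathbb N$ and $N_1=\sigma N\in2\mathbb N$. Let $Q$ be a positive divisor of $N_1$, and put*
$$
s:=\Big(\frac Q{C_0(4\sigma)^a}\Big)^d.
$$
*Then, for every window $\varphi$ and all correction factors $h_n$,*
$$
\operatorname{meas}\big\{y\in\mathbb T^d:\ s_\varphi(y)\le s,\ E(y)\le\mathrm e^{-Q}\big\}\le\min\Big\{\frac14,\ \exp\Big(-\frac{\sqrt Q}{2d+2}\Big)\Big\}.
$$

*Proof.* Denote the set by $X$. If $s<1$, then $X$ is empty, since $s_\varphi(y)=0$ implies $E(y)=1$. Let $s\ge1$, so that $Q\ge C_0$. By (4.3), it suffices to show that $X^{d+1}$ contains no nonresonant tuple.

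Suppose that $(y_0,\dots,y_d)$ is such a tuple. Apply Theorem 2 with $\eta=1/(4\sigma)$ and $T_i=\{\ell:\varphi(y_i+\ell)\ne0\}$. For $k\in\Gamma$, the vector $n=-kN_1/Q$ is integral and $|n|\le N/4$, so $n\in I_N^d$. Since $E(y_0)<1$, we have $h_n\ne0$. Put $H_k:=1/h_n$.

On the $Q$-polynomials with spectrum in $\Gamma$, define the linear functionals
$$
\Lambda\Big(\sum_kc_k\mathbf e_k\Big):=\sum_kc_kH_k,\qquad\mu_i(F):=\sum_{\ell\in T_i}\varphi(y_i+\ell)\,F(y_i+\ell).
$$
We have $\mu_i(\mathbf e_k)=Z(y_i,-k/Q)$, and hence
$$
|\mu_i(\mathbf e_k)-H_k|\le\mathrm e^{-Q}|H_k|,\qquad k\in\Gamma.
$$
Now choose $k\in\Gamma$ with the largest $|H_k|$, and write $\mathbf e_k=\sum_iF_i$ as in Theorem 2. Since $\mu_i(F_i)=0$,
$$
|H_k|=\Big|\sum_i(\Lambda-\mu_i)(F_i)\Big|\le\mathrm e^{-Q}|H_k|\sum_i\|F_i\|_A<|H_k|,
$$
which is impossible. ∎

**Theorem 4.** *There is a constant $c>0$, depending only on $d$, such that the following holds for $0<\varepsilon\le1/\mathrm e$.*

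1. *For rational $\sigma>1$,*
$$
c\,\sigma^{-ad}\log^d\frac1\varepsilon\ \le\ \inf\{s(\varphi):e_\sigma(\varphi)\le\varepsilon\}\ \le\ C(d,\sigma)\log^d\frac1\varepsilon.
$$
2. *Let $N$ and $N_1=\sigma N$ be fixed, and let all prime factors of $N_1$ be at most $p$. If a window $\varphi$ and arbitrary correction factors satisfy $\int_{\mathbb T^d}E(y)\,\mathrm dy\le\varepsilon/2$, then*
$$
s(\varphi)\ge c\,(p\,\sigma^a)^{-d}\min\Big\{N_1,\ \log\frac1\varepsilon\Big\}^d.
$$

*Proof.* Let $Q\le\log(1/\varepsilon)$ divide $N_1$, and suppose that $E\le\varepsilon$ on a set of measure at least $\frac12$. By Theorem 3, $s_\varphi(y)>s$ on a set of measure at least $\frac14$. Lemma 1 gives
$$
s(\varphi)\ge\frac14\Big(\frac Q{C_0(4\sigma)^a}\Big)^d.\tag{5.1}
$$
For part 1, take $Q=\lfloor\log(1/\varepsilon)\rfloor$ and an admissible $N$ for which $Q$ divides $\sigma N$. The upper bound follows from (2.1).

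For part 2, the hypothesis of (5.1) on $E$ follows from Markov's inequality. Let $Q$ be the largest divisor of $N_1$ not exceeding $\lambda:=\min\{N_1,\log(1/\varepsilon)\}$. Either $Q=N_1$, or $Qp'$ divides $N_1$ for a prime $p'\le p$. In both cases $Q\ge\lambda/p$. ∎

**Remark 1.** In part 2 the window may depend on $N$, and the bound also applies to the root mean square of $E$. For fixed $d$, $\sigma$ and $p$, its order is sharp. For $N_1\ge\log(1/\varepsilon)$ this follows from (2.1). For smaller $N_1$, the function $N_1^{-d}\sum_{n\in I_N^d}\mathbf e(n\cdot x/N_1)$, restricted to $[0,N_1)^d$, is a window with $E=0$ when all $h_n=1$. The transposed NFFT has the transposed error matrix, so the same estimates hold for it.

### 5.2 An uncertainty inequality for aliasing

**Theorem 5.** *Let $\varphi\in L^2(\mathbb R^d)$ with $s(\varphi)<\infty$. Let $W\subset\mathbb R^d$ be compact, $0<\eta\le1$ and $W_\eta:=W+[-\eta,\eta]^d$. Then, with $C$ depending only on $d$,*
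$$
\int_W|\hat\varphi(v)|^2\,\mathrm dv\le\exp\Big(C\eta^{-a}\big(1+s(\varphi)^{1/d}\big)\Big)\sum_{r\in\mathbb Z^d\setminus\{0\}}\int_{W_\eta}|\hat\varphi(v+r)|^2\,\mathrm dv.
$$

*Proof.* Put $s:=1+4(d+1)s(\varphi)$ and $Q:=\lceil C_0\eta^{-a}s^{1/d}\rceil$. By Markov's inequality and (4.3), the nonresonant tuples with $s_\varphi(y_i)\le s$ for all $i$ have measure at least $\frac12$.

Fix such a tuple and $v\in W$. Define $\mu_i$ as in the proof of Theorem 3, but for the window $\varphi(x)\mathbf e(-v\cdot x)$, and define $\Lambda$ by $H_k:=\hat\varphi(v-k/Q)$. Theorem 2 with $k=0$ gives
$$
|\hat\varphi(v)|\le\mathrm e^Q\max_{i,\ |k|\le\eta Q}\big|Z(y_i,v-k/Q)-\hat\varphi(v-k/Q)\big|.
$$
We square this inequality, replace the maximum by a sum, and integrate over the tuples. By Lemma 1 and Parseval's identity,
$$
|\hat\varphi(v)|^2\le2(d+1)\,\mathrm e^{2Q}\sum_{|k|\le\eta Q}\ \sum_{r\ne0}|\hat\varphi(v-k/Q+r)|^2.
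$$
There are at most $(2Q+1)^d$ values of $k$. Integration over $W$ yields the claim. ∎

The exponent $1/d$ cannot be lowered, as $\varphi_{\mathrm B}$ shows for $W=[-\frac18,\frac18]^d$ and $\eta=\frac18$.

### 5.3 High dimensions

The constants above deteriorate quickly as $d$ grows. A separate argument shows that no window avoids exponential growth in $d$. It resembles the use of random restrictions for sparse threshold polynomials in [14].

**Theorem 6.** *Let $q$ be the smallest power of two with $q>\sigma$, and put $p:=\lceil q^2\log(4q)\rceil$. Assume that $2q$ divides $N_1$ and that, for some correction factors, $E\le\frac12$ almost everywhere. Then*
$$
s(\varphi)\ge\exp\Big(\frac{\lfloor d/p\rfloor}{8q}\Big).
$$
*In particular, this holds whenever $e_\sigma(\varphi)\le\frac12$.*

*Proof.* Write $y':=y+(\frac12,\dots,\frac12)$. Choose $y$ with $E(y),E(y')\le\frac12$ and $s_\varphi(y)+s_\varphi(y')\le2s(\varphi)$. Then
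$$
R(v):=Z(y',v)\overline{Z(y,v)}=\sum_{t\in D}c_t\,\mathbf e(-v\cdot t/2),
$$
where $D$ consists of at most $s(\varphi)^2$ vectors with odd coordinates. For $v=n/N_1$, $n\in I_N^d$, the numbers $h_nZ(y,v)$ and $h_nZ(y',v)$ are nonzero with arguments in $[-\frac\pi6,\frac\pi6]$. Hence $\operatorname{Re}R(v)>0$ for all $v\in\{0,\pm\frac1{2q}\}^d$.

Take $B:=\lfloor d/p\rfloor$ disjoint blocks of $p$ coordinates. Let $w\in\{0,1\}^d$ be uniformly random on one block and zero elsewhere. For $t\in D$, Fourier inversion on $\mathbb Z_{2q}$ gives
$$
\operatorname{Prob}\big(w\cdot t\equiv q\bmod2q\big)\ge\frac1{2q}\Big(1-2q\cos^p\frac\pi{2q}\Big)\ge\frac1{4q}.
$$
Here we used that odd numbers are invertible modulo $2q$. We can thus choose vectors $w_1,\dots,w_B$ block by block, so that each $w_l$ satisfies this congruence for a fraction at least $1/(4q)$ of the $t$ not yet treated. The product $\prod_l\cos\big(\pi w_l\cdot t/(2q)\big)$ is then nonzero for at most $s(\varphi)^2\mathrm e^{-B/(4q)}$ vectors $t\in D$.

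The mean of $R\big(\sum_l\pm w_l/(2q)\big)$ over all signs equals $\sum_tc_t\prod_l\cos\big(\pi w_l\cdot t/(2q)\big)$ and has positive real part. Therefore $s(\varphi)^2\mathrm e^{-B/(4q)}\ge1$. ∎

## 6 A multivariate Turán inequality

Let $\omega\subset\mathbb R^d$ be nonempty, open and $\mathbb Z^d$-periodic. Let $\mathcal T_\omega(n)$ be the smallest constant such that
$$
\|p\|_A\le\mathcal T_\omega(n)\,\sup_\omega|p|
$$
for all $p(v)=\sum_{t\in T}c_t\,\mathbf e(t\cdot v)$ with $T\subset\mathbb Z^d$ and $\#T\le n$.

**Theorem 7.** *Let $1\le j\le d$. With constants $c,C>0$ depending on $\omega$, the following holds for all $n\in\mathbb N$.*

1. *If $\omega$ meets every affine subspace of dimension $d-j+1$, then $\mathcal T_\omega(n)\le\exp(Cn^{1/j})$.*
2. *If some affine subspace of dimension $d-j$ has positive distance from $\omega$, then $\mathcal T_\omega(n)\ge c\exp(cn^{1/j})$.*

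*Proof.* 1. The product of $\mathbb T^d$ and a Grassmannian is compact. Hence there is $\eta\in(0,1]$ such that every affine subspace of dimension at least $d-j+1$ contains a point $v$ with $v+[-2\eta,2\eta]^d\subset\omega$. By Theorem 1 with $\tau=\frac12$ and Bertrand's postulate, there is a prime $Q\le Cn^{1/j}$ such that $\bar T:=T\bmod Q$ has a cover $(P_\nu,U_\nu,b_\nu)_\nu$ of rank $d-j+1$ with cost at most $\eta Q/2$.

Choose $v_0$ with $|p(v_0)|\ge\|p\|_A/n$. For $u\in\bar T$, let $\mu(u)$ be the sum of $c_t\mathbf e(t\cdot v_0)$ over all $t\in T$ congruent to $u$. Then
$$
\sum_{u\in\bar T}\mu(u)\,\mathbf e_k(u)=p(v_0+k/Q),\qquad k\in\mathbb Z^d.\tag{6.1}
$$

Fix $u\in\bar T$. For each $\nu$, split $1=\sum_{u'\in U_\nu}\psi_{u'}$ by (4.1). If $u'\ne P_\nu u$, select a coordinate $l$ in which these points differ. Multiply $\psi_{u'}$ by the binomial $\mathbf e((z_l-u'_l)/Q)-1$, normalized to have the value $1$ at $P_\nu u$. The normalized binomial has norm at most $Q$. The modified sum equals $1$ at $P_\nu u$ and vanishes on $U_\nu\setminus\{P_\nu u\}$. Since $b_\nu\ge\sqrt Q$, it has degree at most $2b_\nu$ and norm at most $\mathrm e^{2b_\nu}$. Compose it with $P_\nu$ and take the product over all $\nu$. We obtain a $Q$-polynomial $\chi$ with $\chi(u)=1$, degree at most $\eta Q$ and $\|\chi\|_A\le\mathrm e^Q$.

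For $t\in\bar T$, let $M(t)$ be the intersection of the kernels in $\mathbb Z_Q^d$ of all $P_\nu$ with $P_\nu t\in U_\nu$. If $\chi(t)\ne0$, then $P_\nu t=P_\nu u$ for all these $\nu$. Consequently $t-u\in M(t)$ and $M(u)\subset M(t)$. Thus
$$
\chi(t)\ne0\quad\Longrightarrow\quad t-u\in M(u)\ \text{ or }\ \dim M(t)>\dim M(u).\tag{6.2}
$$

Now fix $\nu$ with $P_\nu u\in U_\nu$. For $k\in\{0,\dots,Q-1\}^d$, the affine subspace $v_0+k/Q+P_\nu^{\mathsf T}\mathbb R^{d_\nu}$ has dimension at least $d-j+1$. Since $\|P_\nu\|\le\eta Q$, rounding gives $k^*\in k+P_\nu^{\mathsf T}\mathbb Z^{d_\nu}$ with $v_0+k^*/Q+[-\eta,\eta]^d\subset\omega$. The function
$$
\Delta:=Q^{-d}\sum_k\mathbf e_{k^*}(\cdot-u)
$$
has norm at most $1$. It equals $1$ at $u$ and vanishes at all other points of $u+M(u)$.

By (6.1), we have $\big|\sum_t\mu(t)\chi(t)\Delta(t)\big|\le\mathrm e^Q\sup_\omega|p|$. Together with (6.2), this gives
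$$
|\mu(u)|\le\mathrm e^Q\Big(\sup_\omega|p|+\sum_{\dim M(t)>\dim M(u)}|\mu(t)|\Big).
$$
Downward induction on the dimension yields
$$
|p(v_0)|\le\sum_u|\mu(u)|\le(1+n\mathrm e^Q)^{d+1}\sup_\omega|p|,
$$
and part 1 follows.

2. The closure of the subspace in $\mathbb T^d$ is a coset of a subtorus of codimension $j'$ with $1\le j'\le j$. It has the form $\{v:m_i\cdot(v-v_0)\in\mathbb Z,\ i=1,\dots,j'\}$ with $m_i\in\mathbb Z^d$, and it still has positive distance from $\omega$. Hence $p_0(v):=\prod_i\cos^2\big(\pi m_i\cdot(v-v_0)\big)$ satisfies $p_0(v_0)=1$ and $\sup_\omega p_0<1$. Since $p_0^k$ has at most $(2k+1)^j$ terms, part 2 follows. ∎

**Example 2.** Let $\omega$ consist of all $v$ such that $\operatorname{dist}(v_i,\mathbb Z)<\frac1{10}$ for at least $d-j+1$ indices $i$. An affine subspace of dimension $d-j+1$ projects onto some $d-j+1$ coordinates and therefore meets $\omega$. The subspace $v_1=\dots=v_j=\frac12$ has positive distance from $\omega$. Thus $\log\mathcal T_\omega(n)\asymp n^{1/j}$ as $n\to\infty$, and each of the exponents $1,\frac12,\dots,\frac1d$ occurs.

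## Conclusion

For fixed dimension and oversampling factor, tensor product windows use the optimal order $\log^d(1/\varepsilon)$ of grid values per node. Sparse or irregular supports, complex weights and ill-conditioned correction factors can improve only the constant.

Our constants are far from sharp, so the estimates concern high accuracy and do not rank windows of small width. They count the grid values used for each node and are not lower bounds for general arithmetic circuits. We have not determined the exact dependence on $\sigma$, and the proof does not cover algorithms that combine several FFTs with different correction factors.
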